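# Adaptive estimator for a semilinear parabolic SPDE with a small noise from finitely many sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a semilinear parabolic stochastic partial differential equation (SPDE) on an interval with analytic nonlinearities, a small dispersion parameter $\epsilon$ and an unknown initial value. We show that no refinement of the spatial grid is needed to estimate its drift. A fixed finite set of sensors, three in the basic examples, recovers all drift parameters and the noiseless path at rate $\epsilon$. It is enough to read the sensors at $(\log(1/\epsilon))^{\rho}$ equidistant times with $\rho>1/2$, and the exponent $1/2$ cannot be lowered. An adaptive estimator is asymptotically normal, and finitely many further sensors bring its covariance arbitrarily close to the inverse drift information of the whole field. The main tool is a pointwise observability inequality for parabolic equations with time-dependent coefficients.

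## 1 Introduction

Consider the SPDE

$$
\begin{aligned}
&dX_t(y)=\mathcal F(X_t,\theta)(y)\,dt+\epsilon\,\sigma(y,\theta)\,dW_t(y),\qquad (t,y)\in[0,T]\times[0,1],\\
&\mathcal F(v,\theta)=a(\theta)v_{yy}+\partial_y\{b(v,\theta)\}+f(v,\theta),\\
&X_t(0)=X_t(1)=0,\qquad X_0=\xi .
\end{aligned}\tag{1}
$$

Here $W$ is a cylindrical Brownian motion in $L^2(0,1)$, $T$ is fixed and $\epsilon\in(0,1]$ is known. The parameter $\theta$ lies in a compact convex set $\Theta\subset\mathbb R^p$. The true values $\theta^*\in\mathrm{Int}(\Theta)$ and $\xi^*$ are both unknown. The data are

$$
\{X_{t_i}(y_j)\}_{i=1,\dots,N,\ j=1,\dots,m},\qquad t_i=iT/N,
$$

where the *design* $\{y_1,\dots,y_m\}\subset(0,1)$ does not depend on $\epsilon$ or $N$.

Kaino and Uchida (2021) treated the linear case $\mathcal F(v,\theta)=\theta_2v_{yy}+\theta_1v_y+\theta_0v$. They estimated $(\theta_1,\theta_2)$ from quadratic variations, following Bibinger and Trabs (2020). They then estimated $\theta_0$ at rate $\epsilon$ from a Riemann sum for the first coordinate process. Their conditions require $N\gtrsim\epsilon^{-2}$ times and $M\gg\epsilon^{-2}$ spatial points. The later small noise theory of Tonaki, Kaino and Uchida (2022, 2026) also concerns linear equations on refining grids.

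For semilinear equations, Hildebrandt and Trabs (2023) use refining grids, Gaudlitz and Reiß (2023) use the whole field or a fine discretization of it, and Altmeyer, Cialenco and Pasemann (2023) estimate the diffusivity from shrinking local averages. For finite-dimensional small diffusions, Guy, Larédo and Vergu (2014) obtained the rate $\epsilon$ without refining the time grid.

This paper asks whether spatial refinement is necessary. With fixed sensors no coordinate process can be computed by quadrature, and the unknown function $\xi$ might imitate a change of $\theta$. To exclude this at rate $\epsilon$, one needs a Lipschitz stability estimate from finitely many point values.

The closest deterministic results are the following.

- Dolecki (1973) related pointwise observability of the heat equation to Diophantine properties of the point. Katz, Batenkov and Giordano (2025) obtained errors of order $e^{-cN^2}$ in exponential fitting for linear equations. Both use expansions in exponentials. These are unavailable here, because the difference of two solutions solves an equation with time-dependent coefficients.
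- Observability results for time-dependent potentials use sets of positive measure; see Zhu (2026).
- Determining nodes (Foias and Temam, 1984; Kukavica, 1992) determine the behaviour of a known equation as $t\to\infty$.
- Cristofol et al. (2011) proved uniqueness of reaction coefficients from $u$ and $u_y$ at one point, with prescribed initial values.

We prove the required estimate for designs containing triples of the form $c,\ c+\ell/\sqrt2,\ c+\ell$. To our knowledge it is new even for $\partial_tw=w_{yy}+V(t,y)w$ with $V$ analytic in time and the sensors read continuously.

The proof selects a time at which a weighted norm of $w$ is maximal. At that time $w$ is concentrated in one frequency band. In the imaginary time direction it solves a Schrödinger equation, and Ingham's inequality shows that the sensors see this band. Interpolation carries the information back to the real sampling times. The use of nearby nodes goes back to Kukavica (1992). For autonomous equations, Schrödinger and heat observability were linked by Duyckaerts and Miller (2012), among others. We also use a compactness–uniqueness argument of the kind in Bardos, Lebeau and Rauch (1992).

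Section 2 defines the estimators and states four theorems. Section 3 checks the assumptions in examples, and Section 4 contains the proofs.

## 2 Estimation of $\theta$ and of the noiseless path

Write $\|\cdot\|$ for the norm of $L^2(0,1)$ and $\top$ for transposes and adjoints. Set

$$
Bv=(v(y_1),\dots,v(y_m)),\qquad |Bw|_N^2=\frac TN\sum_{i=1}^N|Bw(t_i)|^2 .
$$

Let $u^{\theta,\xi}$ solve (1) with $\epsilon=0$. Fix $R>0$. Let $\mathcal K$ be the set of $(\theta,\xi)\in\Theta\times H_0^1$ for which $u^{\theta,\xi}$ exists in $C([0,T];H_0^1)$ and $\sup|u^{\theta,\xi}|\le R$. Put $u^*=u^{\theta^*,\xi^*}$. We use three assumptions.

**[A1]** The functions $a\in C^2(\Theta)$ and $\sigma\in C([0,1]\times\Theta)$ are positive. For some open $\mathcal O\subset\mathbb C$ containing $\mathbb R$, the functions $b,f$ extend to $C^2$ functions on $\mathcal O\times\Theta$ that are holomorphic in the first variable. The value $\xi^*$ is non-random and $(\theta^*,\xi^*)\in\mathcal K$.

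**[A2]** There are $c_1,\dots,c_q\in(0,1)$ and $\kappa>0$ such that for all $\theta\in\Theta$,

$$
\max_{j\le q}\ \max_{T/2\le t\le T}\big|\mathcal F(u^*(t),\theta)(c_j)-\mathcal F(u^*(t),\theta^*)(c_j)\big|\ge\kappa|\theta-\theta^*| .
$$

**[A3]$_\ell$** The design contains $c_j,\ c_j+\ell/\sqrt2$ and $c_j+\ell$ for $j=1,\dots,q$.

Let $\dot{\mathcal F}(t,y)=\partial_\theta\mathcal F(u^*(t),\theta^*)(y)\in\mathbb R^p$, the derivative being taken with $u^*$ fixed, and define

$$
\mathcal I=\int_0^T\!\!\int_0^1\frac{\dot{\mathcal F}\dot{\mathcal F}^\top}{\sigma(y,\theta^*)^2}\,dy\,dt .
$$

This is finite, since $u^*\in L^2(0,T;H^2)$.

**Remark 1.** Assumption [A2] holds for some $c_1,\dots,c_q$ if and only if $\mathcal I$ is nonsingular and $\mathcal F(u^*,\theta)\not\equiv\mathcal F(u^*,\theta^*)$ for $\theta\ne\theta^*$. These are the usual small noise identifiability conditions for the whole field.

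Necessity is clear. For sufficiency, consider the functions $\{\mathcal F(u^*,\theta)-\mathcal F(u^*,\theta^*)\}/|\theta-\theta^*|$ together with $h\cdot\dot{\mathcal F}$, $|h|=1$. They form a compact subset of $C([T/2,T]\times[0,1])$, which does not contain $0$ by analyticity in time (Lemma 1). A finite covering gives [A2].

Fix $\tau\in(0,T/4]$. The first theorem is deterministic.

**Theorem 1.** *Assume [A1] and [A2]. There is $\ell_0>0$ with the following property. If [A3]$_\ell$ holds with $0<\ell\le\ell_0$ and $\beta\in(0,2)$, there is $C$ such that for all $N\ge1$ and all $(\theta,\xi)\in\mathcal K$, the difference $w=u^{\theta,\xi}-u^*$ satisfies*

$$
|\theta-\theta^*|+\sup_{\tau\le t\le T}\big(\|w(t)\|_{H^2}+\|\partial_tw(t)\|_{H^2}\big)\le C\big(|Bw|_N+e^{-N^\beta}\big).\tag{2}
$$

*The constants $\ell_0$ and $C$ depend on $(\theta^*,\xi^*)$ only through $R$, $\kappa$ and $c_1,\dots,c_q$.*

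The contrast function is

$$
U_N(\theta,\xi)=|B(X-u^{\theta,\xi})|_N^2 .
$$

Let $(\tilde\theta,\tilde\xi)\in\mathcal K$ satisfy $U_N(\tilde\theta,\tilde\xi)\le\inf_{\mathcal K}U_N+\epsilon^2$, and put $\tilde u=u^{\tilde\theta,\tilde\xi}$. A measurable choice is the first suitable member of a sequence in $\mathcal K$ whose sampled values are dense among those of $\mathcal K$. If $X$ explodes before time $T$, all estimators are given fixed admissible values.

For the second step, linearize (1) at $(\theta^*,u^*)$:

$$
\mathcal Lw=a(\theta^*)w_{yy}+\partial_y\{b_u(u^*,\theta^*)w\}+f_u(u^*,\theta^*)w .
$$

For square integrable $v$ and $\varphi$, let $w\in L^2(\tau,T;H_0^1)$ solve

$$
\partial_tw=\mathcal Lw+\varphi,\qquad w(\tau)=v.\tag{3}
$$

Writing $Bw=Sv+K\varphi$ defines bounded operators $S$ and $K$ into $\mathbb H=L^2(\tau,T;\mathbb R^m)$. Set

$$
Gh=K(h\cdot\dot{\mathcal F})\quad(h\in\mathbb R^p),\qquad \Sigma=K\sigma(\cdot,\theta^*)^2K^\top .
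$$

Let $\tilde S,\tilde K,\tilde G,\tilde\Sigma$ be the same objects at $(\tilde\theta,\tilde u)$. Define the residual $\mathbf r\in\mathbb H$ by $\mathbf r(t)=B(X_{t_i}-\tilde u(t_i))$ for $t\in(t_{i-1},t_i]$. For fixed $\gamma>0$, the adaptive estimator is

$$
\hat\theta=\tilde\theta+\tilde\Psi\mathbf r,\qquad
\tilde\Psi=(\tilde G^\top\tilde\Lambda^{-1}\tilde G)^{-1}\tilde G^\top\tilde\Lambda^{-1},\qquad
\tilde\Lambda=\gamma I+\tilde\Sigma+\epsilon^{-1/2}\tilde S\tilde S^\top ,
$$

with $\tilde\Psi=0$ if the $p\times p$ matrix is singular. The last term of $\tilde\Lambda$ removes the effect of the unknown state at time $\tau$.

To describe the limit, put $\Lambda=\gamma I+\Sigma$. Let $P_0$ be the orthogonal projection onto $(\operatorname{ran}\Lambda^{-1/2}S)^\perp$, and set

$$
\Pi=\Lambda^{-1/2}P_0\Lambda^{-1/2},\qquad \Psi=(G^\top\Pi G)^{-1}G^\top\Pi,\qquad \Gamma=\Psi\Sigma\Psi^\top .
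$$

**Theorem 2.** *Assume [A1], [A2] and [A3]$_\ell$ with $\ell\le\ell_0$.*

*(i) For $\beta\in(0,2)$ there is $C$, uniform in the true values as in Theorem 1, such that for all $N$ and $\epsilon$,*

$$
E\Big[|\tilde\theta-\theta^*|^2+\sup_{\tau\le t\le T}\|\tilde u(t)-u^*(t)\|_{H^2}^2\Big]^{1/2}\le C\big(\epsilon+e^{-N^\beta}\big).
$$

*(ii) The matrix $G^\top\Pi G$ is invertible. If $\epsilon\to0$ and $N\ge(\log(1/\epsilon))^\rho$ for some $\rho>1/2$, then*

$$
\epsilon^{-1}(\hat\theta-\theta^*)\stackrel{d}{\longrightarrow}N(0,\Gamma),\qquad \tilde\Psi\tilde\Sigma\tilde\Psi^\top\stackrel{p}{\longrightarrow}\Gamma .
$$

**Theorem 3.** *In Theorem 2, $\Gamma\ge\mathcal I^{-1}$. Conversely, assume [A1] and [A2], and let $\delta>0$. There are $\tau$, $\ell\le\ell_0$, $\gamma$ and an integer $M$ such that the design formed by the points of [A3]$_\ell$ and $\{j/M:0<j<M\}$ gives $\Gamma\le\mathcal I^{-1}+\delta I$.*

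When only $f$ depends on $\theta$, the matrix $\mathcal I^{-1}$ is the Hájek–Le Cam bound for continuous observation of the whole field with known initial value. In that case the rate $\epsilon$ is optimal, and a fixed finite design retains as large a share of the information as one wishes.

The last theorem concerns the number of sampling times.

**Theorem 4.** *Consider the linear model of Section 3.1 with $\theta_1,\theta_2$ known. For every finite design, every $(\theta_0^*,\xi^*)$ and every $\delta>0$ there is $C$ such that, for all $N$, all $\epsilon$ and all estimators $\check\theta_0$,*

$$
\sup_{|\theta_0-\theta_0^*|+\|\xi-\xi^*\|_{H^1}\le\delta}P_{\theta_0,\xi}\big(|\check\theta_0-\theta_0|\ge e^{-CN^2}\big)\ge\frac14 .
$$

Hence no estimator attains the rate $\epsilon$ locally uniformly when $N=o((\log(1/\epsilon))^{1/2})$.

**Remark 2.** The constants $\ell_0$ and $C$ in Theorem 1 come from compactness arguments and are not explicit. The proof relies on the analyticity of $b$ and $f$. The estimators do not use quadratic variations, which can give faster rates for parameters in $a$ and $\sigma$ when $N\epsilon^2\to\infty$.

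## 3 Examples

Put $e_k(y)=\sqrt2\sin(\pi ky)$. In the examples $\mathcal F$ is affine in $\theta$. Thus [A2] holds with $q=1$, and three sensors suffice, whenever the components of $\dot{\mathcal F}(\cdot,c_1)$ are linearly independent functions of time.

### 3.1 Example 1: the linear equation

The model of Kaino and Uchida (2021) has $a=\theta_2$, $b=\theta_1u$, $f=\theta_0u$ and $\sigma=e^{-\eta y/2}$, where $\eta=\theta_1/\theta_2$. Its noiseless path is

$$
u(t,y)=e^{-\eta y/2}\sum_kx_k(0)e^{-\lambda_kt}e_k(y),\qquad \lambda_k=-\theta_0+\frac{\theta_1^2}{4\theta_2}+\pi^2k^2\theta_2 .
$$

Suppose that three of the $x_k(0)$ are nonzero. Then $u,u_y,u_{yy}$ are linearly independent at $c_1$, unless $c_1$ is one of the finitely many zeros of the Wronskian of the three corresponding sines. For $k=1,2,3$ this Wronskian is a nonzero multiple of $\sin^6(\pi y)$. In the first simulation of that paper, $(x_1(0),x_2(0),x_3(0))\approx(2.97,-1.36,0.47)$. There, three sensors near any point estimate all of $(\theta_0,\theta_1,\theta_2)$ at rate $\epsilon$.

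If $\theta_1,\theta_2$ are known, their condition $x_1(0)\ne0$ gives [A2] at every $c_1$, and

$$
\mathcal I=\sum_kx_k(0)^2\int_0^Te^{-2\lambda_kt}dt .
$$

Their asymptotic variance is the inverse of the first term. By Theorem 3, a fixed design has smaller variance as soon as a second mode is present.

Some condition on the design is needed for (2). The solution $e^{-\lambda_Mt-\eta y/2}e_M(y)$ vanishes on the whole grid $\{j/M\}$.

### 3.2 Example 2: reaction–diffusion equations

Let $a,b$ be known and $f=\sum_{j=1}^p\theta_jf_j(u)$, with $f_1,\dots,f_p$ real analytic and linearly independent. This covers the Fisher–KPP, Allen–Cahn and Nagumo equations. If $t\mapsto u^*(t,c_1)$ is not constant, its range over $[T/2,T]$ contains an interval, on which the $f_j$ are linearly independent. Three sensors therefore suffice, whatever the value of $p$.

### 3.3 Example 3: the Burgers equation

Let $\mathcal F(v,\theta)=\theta_2v_{yy}+\theta_1vv_y$ and $\xi^*\ne0$. By the Cole–Hopf transformation, $u^*$ is analytic for all $t>0$, and for some $k$ the function $e^{\theta_2^*\pi^2k^2t}u^*(t)$ converges in $C^2$ to a nonzero multiple of $e_k$. At an irrational point $c_1$, the functions $u^*_{yy}$ and $u^*u^*_y$ thus decay at different exponential rates. So [A2] holds with $q=1$.

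## 4 Proofs

### 4.1 Preliminary lemmas

Function spaces are complexified when time is complex. Let $[a_0,a_1]\subset(0,\infty)$ contain the range of $a$. For $a\in[a_0,a_1]$, let $A=-a\partial_y^2$ with domain $\mathcal D=H^2\cap H_0^1$ and eigenvalues $\mu_k=a\pi^2k^2$. For $0\le t_-<T$ and $r>0$ put

$$
D=D(t_-,r)=\{z\in\mathbb C:\ t_-<\operatorname{Re}z<T+r,\ |\operatorname{Im}z|<r\}.
$$

A prime denotes $d/dz$. For functions defined on $D$, the terms with $t_i\le t_-$ are omitted from $|\cdot|_N$. Fix a compact convex neighbourhood $\mathcal O_0\subset\mathcal O$ of $[-R,R]$.

The first lemma is the classical analyticity in time (Henry, 1981), with the uniformity that we need.

**Lemma 1.** *For $t_->0$ there are $r,C$ such that every $u=u^{\theta,\xi}$ with $(\theta,\xi)\in\mathcal K$ extends holomorphically to $D(t_-,r)$ with values in $H^3\cap H_0^1$. Moreover $\|u(z)\|_{H^3}\le C$ and $u(z,y)\in\mathcal O_0$.*

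*Proof.* Put $\mathcal N(v)=b_u(v,\theta)v_y+f(v,\theta)$. For $|\arg z|\le\pi/4$,

$$
\|e^{-zA}v\|_{H^1}\le C|z|^{-1/2}\|v\|,\qquad \|e^{-zA}v-v\|_\infty\le C|z|^{1/4}\|v\|_{H^1}\quad(v\in H_0^1).
$$

Since $|u|\le R$, we have $\|\mathcal N(u(t))\|\le C(1+\|u(t)\|_{H^1})$. The singular Gronwall inequality gives $\|u(t)\|_{H^1}\le Ct^{-1/2}$.

The map $\mathcal N$ is holomorphic from $\{v\in H_0^1:v([0,1])\subset\mathcal O\}$ to $L^2$. It is bounded and Lipschitz on bounded sets of functions with range in $\mathcal O_0$. Hence, for $t\in[t_-/4,T]$, the map

$$
v\mapsto e^{-zA}u(t)+\int_0^ze^{-(z-\zeta)A}\mathcal N(v(\zeta))\,d\zeta
$$

is a contraction of a small ball around $e^{-zA}u(t)$ in the space of bounded holomorphic $H_0^1$-valued functions on $\{|z|<r_1,\ |\arg z|<\pi/4\}$. Here $r_1$ does not depend on $t,\theta,\xi$.

The translated sectors cover $D(t_-/2,2r)$ for small $r$. Cauchy's estimate bounds $u'$ in $H_0^1$ on $D(t_-,r)$. The identity $au_{yy}=u'-\mathcal N(u)$ then gives the claim in $H^2$, and next in $H^3$. ∎

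We now consider holomorphic maps $w:D\to\mathcal D$ which, for some $a\in[a_0,a_1]$ and $s\ge0$, satisfy

$$
w'=-Aw+F,\qquad \|F(z)\|\le L(\|w(z)\|+s)\quad(z\in D).\tag{4}
$$

The number $L>0$ is fixed. Constants do not depend on $a$, $s$ or $w$. Put $\mathcal E(w)=\sup_{t_-<t\le T}\|w(t)\|$.

**Lemma 2.** *Assume (4).*

*(i) If $\operatorname{Re}z_2\ge\operatorname{Re}z_1$, then $\|w(z_2)\|+s\le e^{L|z_2-z_1|}(\|w(z_1)\|+s)$.*

*(ii) On each compact subset of $D\cap\{\operatorname{Re}z>t\}$, where $t\in(t_-,T]$, we have $\|w\|_{H^2}+\|w'\|_{H^2}\le C(\|w(t)\|+s)$.*

*(iii) Let $(w_n,s_n)$ satisfy (4), and let $s_n+\|w_n(t)\|$ be bounded for each $t>t_-$ close to $t_-$. Then a subsequence of $w_n$ converges to a holomorphic map $D\to\mathcal D$. The convergence of $w_n$ and $w_n'$ is locally uniform in $H^1$ and pointwise weak in $H^2$.*

*Proof.* For a unit complex number $\omega$ with $\operatorname{Re}\omega\ge0$,

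$$
\operatorname{Re}\langle\omega w',w\rangle\le-a\operatorname{Re}\omega\,\|w_y\|^2+\|F\|\|w\|\le\|F\|\|w\| .
$$

Gronwall's inequality along the segment $[z_1,z_2]$ gives (i). Part (ii) follows from (i), Cauchy's estimates and $Aw=F-w'$. Part (iii) follows from (ii) and the theorems of Rellich and Arzelà–Ascoli. ∎

**Lemma 3.** *Let $g$ be a scalar function, holomorphic near $\{|z|\le5\}$. Let $\mathcal G=x_0+d\mathbb Z\subset\mathbb R$, and let $n\ge1$ be an integer with $nd\le1$. Then*

$$
\sup_{|z|\le1}|g|\le50^n\Big(d\sum_{x\in\mathcal G\cap[-1,1]}|g(x)|^2\Big)^{1/2}+2^{1-n}\sup_{|z|\le5}|g| .
$$

*Proof.* Let $J=\lfloor1/(nd)\rfloor\ge1/(2nd)$. Split $nJ$ consecutive points of $\mathcal G\cap[-1,1]$ into $J$ progressions of length $n$ and step $Jd\ge1/(2n)$. On one of them, $|g|^2\le2nd\sum_{\mathcal G\cap[-1,1]}|g|^2$ at every point.

Interpolate $g$ at these $n$ points. On $|z|\le1$, the moduli of the Lagrange polynomials sum to at most

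$$
\sum_{i=0}^{n-1}\frac{(4n)^{n-1}}{i!\,(n-1-i)!}=\frac{(8n)^{n-1}}{(n-1)!}\le(8e)^n .
$$

Hermite's formula on $|z|=5$ bounds the interpolation error by $\frac54\,2^{-n}\sup_{|z|\le5}|g|$. Finally, $\sqrt{2n}\,(8e)^n\le50^n$. ∎

We use two published results.

The first is the inequality of Ingham (1936), with the constants of Montgomery and Vaughan (1974). If the real numbers $\omega_k$ are at mutual distance at least $2\pi/h$, then

$$
\frac12\sum|d_k|^2\le\frac1{2h}\int_{-h}^h\Big|\sum d_ke^{-i\omega_kx}\Big|^2dx\le\frac32\sum|d_k|^2.\tag{5}
$$

The second is unique continuation (Saut and Scheurer, 1987). Let $V$ be bounded, and let $w\in L^2_{\rm loc}((t_-,T);H^2)$ solve $\partial_tw=aw_{yy}+Vw$. If $w$ vanishes on $(t_-,T)\times I$ for a nonempty open interval $I$, then $w=0$.

### 4.2 A backward estimate

The following proposition is the main step. It bounds a solution at an earlier time by its size at a later time and by the data.

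**Proposition 1.** *Let $B$ be evaluation at one, two or three points, and suppose that*

$$
\liminf_{k\to\infty}k|Be_k|>120L/a_0.\tag{6}
$$

*Let $\beta\in(0,2)$. If $t_*>t_-$ is close enough to $t_-$, then for every $t\in(t_-,t_*)$ there is $C$ such that, for all $N$ and all solutions of (4),*

$$
\|w(t)\|\le C\big(\|w(t_*)\|+s+|Bw|_N+\mathcal E(w)e^{-N^\beta}\big).
$$

*Proof.* We may assume $\mathcal E(w)<\infty$. Translate time so that $t_-=0$, and let $T'$ be the new endpoint. The sampling times form a progression of step $\Delta=T/N$. Choose $\nu>1$ with $2\nu/(\nu+3)>\beta$, and set

$$
\phi(t)=t^{-\nu},\qquad \mathcal M=\sup_{0<t\le T'}e^{-\phi(t)}\|w(t)\| .
$$

It suffices to bound $\mathcal M$, and we may assume $\mathcal M>s$. The supremum is attained at some $t_\circ>0$. If $t_\circ\ge t_*$, Lemma 2(i) gives $\mathcal M\le C(\|w(t_*)\|+s)$.

Assume from now on that $t_\circ<t_*$, and normalize $\|w(t_\circ)\|=1$, so that $\mathcal M=e^{-\phi(t_\circ)}$. All statements below hold when $t_*$ is small enough, and the constants do not depend on $t_\circ$. Put

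$$
Q=-\phi'(t_\circ)=\nu t_\circ^{-\nu-1},\qquad h=\frac2{\sqrt{a_0Q}},\qquad \delta=c_\nu t_\circ ,
$$

where $c_\nu\in(0,1/2)$ is chosen so that $Q/2\le-\phi'\le2Q$ on $[t_\circ-\delta,t_\circ+\delta]$. Since $\nu>1$, we have $6h<\min(\delta,r)$.

Both $\|w(t)\|$ and $s$ are at most $e^{\phi(t)-\phi(t_\circ)}$. By Lemma 2(i), for $0<t\le T'$ and $|x|\le6h$,

$$
\|w(t+ix)\|\le3e^{\phi(t)-\phi(t_\circ)},\qquad \|F(t+ix)\|\le3Le^{\phi(t)-\phi(t_\circ)}.\tag{7}
$$

*Step 1: concentration in frequency.* Let $P_-,P,P_+$ be the spectral projections of $A$ for $[0,Q/4)$, $[Q/4,4Q]$ and $(4Q,\infty)$. For $z=t_\circ+ix$ with $|x|\le h$,

$$
\begin{aligned}
P_+w(z)&=e^{-\delta A}P_+w(z-\delta)+\int_0^\delta e^{-\zeta A}P_+F(z-\zeta)\,d\zeta,\\
P_-w(z)&=e^{\delta A}P_-w(z+\delta)-\int_0^\delta e^{\zeta A}P_-F(z+\zeta)\,d\zeta .
\end{aligned}
$$

The Cauchy–Schwarz inequality in the sine expansion gives

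$$
\|e^{-\zeta A}P_+\|_{L^2\to L^\infty}\le C\zeta^{-1/4}e^{-3Q\zeta},\qquad
\|e^{\zeta A}P_-\|_{L^2\to L^\infty}\le CQ^{1/4}e^{Q\zeta/4}.
$$

For $0\le\zeta\le\delta$, the exponent in (7) is at most $2Q\zeta$ at $t_\circ-\zeta$ and at most $-Q\zeta/2$ at $t_\circ+\zeta$. Since $Q\delta$ is a constant multiple of a positive power of $Q$,

$$
\|(I-P)w(z)\|_\infty\le C\big(\delta^{-1/4}e^{-Q\delta}+Q^{1/4}e^{-Q\delta/4}+Q^{-3/4}\big)\le CQ^{-3/4}.\tag{8}
$$

The right side is $o(h)$ as $t_\circ\to0$. In particular $\|Pw(t_\circ)\|\ge1/2$.

*Step 2: observation in imaginary time.* We have

$$
Pw(t_\circ+ix)=e^{-ixA}Pw(t_\circ)+i\int_0^xe^{-i(x-x')A}PF(t_\circ+ix')\,dx'.\tag{9}
$$

For $\mu_k\in[Q/4,4Q]$,

$$
\mu_{k+1}-\mu_k\ge2\pi\sqrt{a\mu_k}\ge2\pi/h,\qquad 1/k\ge a_0h/2 .
$$

These indices $k$ are large, so (6) gives $60Lh\le|Be_k|\le\sqrt6$. Let $[\,\cdot\,]$ denote the root mean square over $x\in[-h,h]$. Applying (5) to each coordinate, we get

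$$
42Lh\|v\|\le[Be^{-ixA}v]\le3\|v\|\qquad(v\in\operatorname{ran}P).
$$

Apply $B$ to (9). The first term has root mean square at least $21Lh$. By Minkowski's inequality and (7), the second has root mean square at most $2h\cdot3\cdot3L=18Lh$. With (8), this yields

$$
\max_{|x|\le h}|Bw(t_\circ+ix)|\ge2Lh.\tag{10}
$$

*Step 3: return to the sampling times.* Let $H(z)=e^{Qz}w(t_\circ+z)$. For real $|\zeta|\le6h$, Taylor's formula gives

$$
\phi(t_\circ+\zeta)-\phi(t_\circ)+Q\zeta\le Ct_\circ^{-\nu-2}h^2\le C/t_\circ .
$$

By (7), $\|H(z)\|$ and $\|e^{Qz}F(t_\circ+z)\|$ are at most $e^{C/t_\circ}$ on $|z|\le6h$. Use Cauchy's estimate in the identity $AH=QH-H'+e^{Qz}F(t_\circ+z)$. Powers of $1/t_\circ$ are absorbed in the exponential, so $|BH(z)|\le e^{C/t_\circ}$ on $|z|\le5h$.

By (10), some coordinate $g$ of $z\mapsto BH(hz)$ satisfies $\sup_{|z|\le1}|g|\ge Lh$. Choose $n=\lceil C_1/t_\circ\rceil$, with $C_1$ so large that $2^{1-n}e^{C/t_\circ}\le Lh/2$. There are two cases.

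If $n\Delta\le h$, Lemma 3 with $d=\Delta/h$ gives

$$
Lh/2\le50^nh^{-1/2}e^{Qh}|Bw|_N .
$$

The numbers $n$, $\log(1/h)$ and $Qh\asymp t_\circ^{-(\nu+1)/2}$ are all $o(t_\circ^{-\nu})$. Hence $1\le e^{\phi(t_\circ)}|Bw|_N$, that is, $\mathcal M\le|Bw|_N$.

If $n\Delta>h$, then $t_\circ^{(\nu+3)/2}\le C\Delta$. Therefore

$$
\mathcal M\le\mathcal E(w)e^{-\phi(t_\circ)}\le\mathcal E(w)\exp\big(-cN^{2\nu/(\nu+3)}\big)\le C\mathcal E(w)e^{-N^\beta}.\qquad∎
$$

We next check (6) for our designs. Let $\alpha=1/\sqrt2$. For integers $n\ge1$ and $n'$ we have $|n^2\alpha^2-n'^2|\ge1/2$. It follows that

$$
\operatorname{dist}(n\alpha,\mathbb Z)\ge\frac1{4n},\qquad\text{and so}\qquad k|e_k(\alpha)|\ge\frac12.\tag{11}
$$

Now let $B$ be evaluation at $c,\ c+\alpha\ell,\ c+\ell$, and let $k\ell\ge2$. Let $d$ be the largest of the distances from $kc$, $k(c+\alpha\ell)$ and $k(c+\ell)$ to $\mathbb Z$. There are integers $n,n'$ with $|k\ell-n|\le2d$ and $|k\alpha\ell-n'|\le2d$. Then $1\le n\le2k\ell$ and $|n\alpha-n'|\le4d$. By (11), $d\ge1/(32k\ell)$, whence

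$$
k|Be_k|\ge\frac1{16\ell}.\tag{12}
$$

Thus a short triple satisfies (6), however large $L$ is.

### 4.3 Proof of Theorem 1

Fix $D=D(t_-,r)$ with $t_-<T/2$, and fix $L$. Let $B_0$ be evaluation at the points of [A3]$_\ell$. Let $\mathcal W$ be the cone of pairs $(w,s)$ with the following properties. The map $w:D\to\mathcal D$ is holomorphic and real at real times, and $s\ge0$. Moreover, for some $a\in[a_0,a_1]$ and some $g:D\times[0,1]\to\mathbb C$,

$$
|w'-aw_{yy}-g|\le L|w|,\qquad \|g\|_{C^{1/2}(D\times[0,1])}\le Ls,\qquad \max_{j}\max_{T/2\le t\le T}|g(t,c_j)|\ge s/L.\tag{13}
$$

The first inequality is required for every $z$ and almost every $y$. Members of $\mathcal W$ satisfy (4). The cone $\mathcal W$ is closed under the limits of Lemma 2(iii) with $s_n\to s$. Indeed, the $g_n$ have a uniformly convergent subsequence, and the first inequality passes to weak limits.

**Lemma 4.** *For all sufficiently small $\ell$, if $(w,s)\in\mathcal W$ and $B_0w=0$ on $(t_-,T)$, then $w=0$ and $s=0$.*

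*Proof.* Suppose there are nonzero counterexamples $(w_n,s_n)$, with coefficients $a^{(n)},g_n$ and with $\ell_n\to0$. Passing to a subsequence, there are $c\in\{c_1,\dots,c_q\}$ and $\tau_n\in[T/2,T]$ such that $|g_n(\tau_n,c)|\ge s_n/L$. For large $n$ define

$$
v_n(z,x)=\ell_n^{-2}w_n(\tau_n+\ell_n^2z,\ c+\ell_nx),\qquad \bar g_n(z,x)=g_n(\tau_n+\ell_n^2z,\ c+\ell_nx)
$$

for $0<\operatorname{Re}z<2$, $|\operatorname{Im}z|<1$ and $x\in[0,1]$. By the identity theorem, $v_n$ vanishes at $x=0,\alpha,1$. Also $\mathcal E(v_n)<\infty$ and

$$
|v_n'-a^{(n)}\partial_x^2v_n-\bar g_n|\le L\ell_n^2|v_n|,\qquad |\bar g_n-g_n(\tau_n,c)|\le Cs_n\ell_n^{1/2}.
$$

Hence $v_n$ satisfies (4) with $L_0=a_0/300$ in place of $L$ and $Ls_n/L_0$ in place of $s$. By (11), Proposition 1 applies on this rectangle with the single point $\alpha$. Letting $N\to\infty$ there, we find $t_*$, independent of $n$, such that

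$$
\|v_n(t)\|\le C(t)\,d_n\quad(0<t<t_*),\qquad d_n:=s_n+\|v_n(t_*)\| .
$$

If $d_n=0$, then $g_n=0$ and $w_n$ vanishes on $D\times[c,c+\ell_n]$. Unique continuation then gives $w_n=0$, which is excluded. So we may normalize $d_n=1$.

By Lemma 2(iii), a subsequence converges to a pair $(v,s)$ with

$$
v'=av_{xx}+g_0,\qquad v(\cdot,\alpha)=0,\qquad s+\|v(t_*)\|=1,
$$

where $g_0$ is a constant and $|g_0|\ge s/L$. For $t>t_*$ and some coefficients $b_k$,

$$
v(t,x)=\frac{g_0\,x(1-x)}{2a}+\sum_kb_ke^{-\mu_k(t-t_*)}e_k(x).
$$

At $x=\alpha$ this Dirichlet series in $t$ vanishes on an interval, so all its coefficients vanish. Since $e_k(\alpha)\ne0$, we get $g_0=0$ and $b_k=0$ for all $k$. Thus $s=0$ and $v(t_*)=0$, a contradiction. ∎

**Proposition 2.** *Let $\ell\le a_0/(2000L)$ be small enough for Lemma 4. Let $\tau'\in(t_-,T)$ and $\beta\in(0,2)$. There are $C$ and $N_0$ such that for $N\ge N_0$ and $(w,s)\in\mathcal W$,*

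$$
s+\sup_{\tau'\le t\le T}\big(\|w(t)\|_{H^2}+\|w'(t)\|_{H^2}\big)\le C\big(|B_0w|_N+\mathcal E(w)e^{-N^\beta}\big).
$$

*Proof.* By (12), Proposition 1 applies to the first triple, with some $t_*<\tau'$. By Lemma 2(ii), it suffices to bound $s+\|w(t_*)\|$. If no such bound holds, there are $N_n\to\infty$ and $(w_n,s_n)\in\mathcal W$ with

$$
s_n+\|w_n(t_*)\|=1,\qquad |B_0w_n|_{N_n}+\mathcal E(w_n)e^{-N_n^\beta}\to0 .
$$

By Proposition 1 and Lemma 2(iii), a subsequence converges to some $(w,s)\in\mathcal W$ with $s+\|w(t_*)\|=1$. The convergence $B_0w_n\to B_0w$ is locally uniform on $(t_-,T]$, so the Riemann sums show that $B_0w=0$. This contradicts Lemma 4. ∎

*Proof of Theorem 1.* By Lemma 1 and Cauchy's estimates, all solutions $u^{\theta,\xi}$ and their time derivatives are uniformly bounded in $H^3$ on some $D(\tau/2,r)$. The difference $w=u^{\theta,\xi}-u^*$ solves

$$
w'=aw_{yy}+(\mathbf bw)_y+\mathbf fw+g^0,\tag{14}
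$$

where $a=a(\theta)$ and

$$
\mathbf b=\int_0^1b_u(u^*+\zeta w,\theta)\,d\zeta,\qquad \mathbf f=\int_0^1f_u(u^*+\zeta w,\theta)\,d\zeta,\qquad g^0=\mathcal F(u^*,\theta)-\mathcal F(u^*,\theta^*).
$$

Put $\Phi=(2a)^{-1}\int_0^y\mathbf b$ and $\bar w=e^\Phi w$. Then

$$
\bar w'=a\bar w_{yy}+V\bar w+e^\Phi g^0,\qquad V=\Phi'-a\Phi_{yy}-a\Phi_y^2+\mathbf b_y+\mathbf f.\tag{15}
$$

The function $V$ is uniformly bounded, and $\Phi,\Phi'$ are uniformly bounded in $H^2$. The function $e^\Phi g^0$ and its $z$-derivative have $H^1$ norm at most $C|\theta-\theta^*|$. This gives the Hölder bound in (13) with $s=|\theta-\theta^*|$, and [A2] gives the lower bound.

Thus $(\bar w,|\theta-\theta^*|)\in\mathcal W$ and $\mathcal E(\bar w)\le C$. Here $L$ and $r$ depend only on the model, $\tau$, $R$ and $\kappa$. Proposition 2 with $\tau'=\tau$ proves (2) for $N\ge N_0$. The left side of (2) is bounded by Lemma 1, so enlarging $C$ covers $N<N_0$. ∎

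We also need a linear version. After decreasing $\ell_0$ once more, every solution of (3) with $\varphi=h\cdot\dot{\mathcal F}$ satisfies

$$
|h|+\|w\|_{L^2(2\tau,T;H^1)}\le C\|B_0w\|_{L^2(\tau,T)}.\tag{16}
$$

To see this, note that (3) has the form (14), so the same substitution leads to (15) with $V$ and $e^\Phi g^0$ bounded and holomorphic. Since $\|e^{-zA}\|\le1$ for $\operatorname{Re}z\ge0$, Picard iteration along the segments $[\tau,z]$ extends $\bar w$ to a bounded holomorphic $L^2$-valued map on $D(\tau,r)$. By (15) this map is holomorphic with values in $\mathcal D$.

Letting $\theta\to\theta^*$ along rays in [A2] shows that $(\bar w,|h|)$ lies in the cone $\mathcal W$ for $D(\tau,r)$ and a suitable $L$. If $v\in H_0^1$, then $B_0w$ is continuous on $[\tau,T]$, and $N\to\infty$ in Proposition 2 gives (16). The case $v\in L^2$ follows by density.

**Remark 3.** Random designs also work. Let $y_1,y_2,\dots$ be independent and uniform on $(0,1)$. Almost surely, Proposition 2 holds with $B_0$ the evaluation at $y_1,\dots,y_m$ for all large $m$, and hence so do Theorems 1 and 2.

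Indeed, the Borel–Cantelli lemma gives $|e_k(y_1)|+|e_k(y_2)|\ge k^{-2/3}$ for large $k$, so (6) holds for the first two points. In the proof of Proposition 2, let the $n$-th counterexample use $y_1,\dots,y_n$. The limit $w$ then vanishes on a dense set of lines. So $w=0$, and (13) gives $g=0$ and $s=0$.

### 4.4 Proof of Theorem 2

We start with the standard small noise expansion (compare Hu, Li and Wang, 2018). Take $a=a(\theta^*)$, and let $\bar Y$ be the supremum norm of the continuous Gaussian field $\int_0^te^{-(t-s)A}\sigma\,dW_s$. Its moments are bounded uniformly in $\theta^*$.

The heat kernel satisfies $\|e^{-tA}\partial_yv\|_\infty\le Ct^{-1/2}\|v\|_\infty$. Until $\|X_t-u^*(t)\|_\infty$ reaches $1$, the mild form of (1) therefore gives

$$
\|X_t-u^*(t)\|_\infty\le\epsilon\bar Y+C\int_0^t(t-s)^{-1/2}\|X_s-u^*(s)\|_\infty\,ds .
$$

Let $Z$ be the continuous Gaussian solution of $dZ=\mathcal LZ\,dt+\sigma\,dW$ with $Z_0=0$. Apply the singular Gronwall inequality to the last display, and then to the Taylor remainder. For some $c>0$, on the event $\{\epsilon\bar Y\le c\}$ the solution exists on $[0,T]$ and

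$$
\sup|X-u^*|\le C\epsilon\bar Y,\qquad \sup|X-u^*-\epsilon Z|\le C\epsilon^2\bar Y^2.\tag{17}
$$

*(i)* The definition of $\tilde u$ gives $|B(\tilde u-u^*)|_N\le2|B(X-u^*)|_N+\epsilon$. By Theorem 1 and (17), on $\{\epsilon\bar Y\le c\}$ the left side of (2) at $(\tilde\theta,\tilde\xi)$ is at most

$$
C\big(\epsilon(1+\bar Y)+e^{-N^\beta}\big).\tag{18}
$$

The same bound holds on $\{\epsilon\bar Y>c\}$, because the left side of (2) is bounded. Taking moments proves (i).

*(ii)* By (16),

$$
h^\top G^\top\Pi Gh=\inf_v\|\Lambda^{-1/2}(Gh+Sv)\|_{\mathbb H}^2\ge c|h|^2 .
$$

So $\Psi$ is well defined, and $\Psi G=I$, $\Psi S=0$.

Choose $\beta\in(1/\rho,2)$, so that $e^{-N^\beta}\le\epsilon$ for small $\epsilon$. Put $\tilde h=(\tilde\theta-\theta^*)/\epsilon$ and $\tilde w=(\tilde u-u^*)/\epsilon$. By (18),

$$
|\tilde h|+\sup_{[\tau,T]}\big(\|\tilde w\|_{H^2}+\|\partial_t\tilde w\|_{H^2}\big)=O_p(1).\tag{19}
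$$

Taylor's formula gives $\partial_t\tilde w=\mathcal L\tilde w+\tilde h\cdot\dot{\mathcal F}+O_p(\epsilon)$ in $L^2$, uniformly on $[\tau,T]$. Combine this with (17), (19), the continuity of $Z$ and $N\to\infty$. We obtain

$$
\epsilon^{-1}\mathbf r=BZ-S\tilde w(\tau)-G\tilde h+o_p(1)\quad\text{in }\mathbb H.\tag{20}
$$

Next we show that $\tilde\Psi\to\Psi$. The operator $\mathcal L$ and its version at $(\tilde\theta,\tilde u)$ differ by $O_p(\epsilon)$ as maps $H_0^1\to H^{-1}$, uniformly on $[\tau,T]$. The energy estimate for (3) gives

$$
\|\tilde S-S\|+\|\tilde K-K\|=O_p(\epsilon).
$$

With (19) it follows that $\|\tilde G-G\|+\|\tilde\Sigma-\Sigma\|=o_p(1)$. Put $\Lambda_\epsilon=\Lambda+\epsilon^{-1/2}SS^\top$. Then $\|\tilde\Lambda-\Lambda_\epsilon\|=o_p(1)$. Both operators are at least $\gamma I$, so $\|\tilde\Lambda^{-1}-\Lambda_\epsilon^{-1}\|=o_p(1)$.

With $S_1=\Lambda^{-1/2}S$, the spectral theorem gives

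$$
\Lambda_\epsilon^{-1}=\Lambda^{-1/2}(I+\epsilon^{-1/2}S_1S_1^\top)^{-1}\Lambda^{-1/2}\to\Pi\quad\text{strongly}.
$$

Since $G$ has finite rank, $\|\tilde\Psi-\Psi\|=o_p(1)$. This proves the convergence of the estimated covariance. By (20),

$$
\epsilon^{-1}(\hat\theta-\theta^*)=\tilde h+\Psi\big(BZ-S\tilde w(\tau)-G\tilde h\big)+o_p(1)=\Psi BZ+o_p(1).
$$

Finally, $BZ-SZ_\tau$ is the response of (3) to the source $\sigma\dot W$. It is a centred Gaussian element of $\mathbb H$ with covariance $\Sigma$. Since $\Psi S=0$, the vector $\Psi BZ$ has law $N(0,\Gamma)$. ∎

### 4.5 Proof of Theorem 3

For $h\in\mathbb R^p$, the identity $\Psi G=I$ reads $(\Psi K\sigma)(h\cdot\dot{\mathcal F}/\sigma)=h$. The Cauchy–Schwarz inequality gives $(x^\top h)^2\le(x^\top\Gamma x)(h^\top\mathcal Ih)$ for all $x\in\mathbb R^p$. Taking $h=\mathcal I^{-1}x$ proves $\Gamma\ge\mathcal I^{-1}$.

For the upper bound we use a Gauss–Markov argument. Let $\Psi_1:\mathbb H\to\mathbb R^p$ be bounded, with $\Psi_1G=I$ and $\Psi_1S=0$. The range of $\Lambda\Pi G-G$ lies in the closure of $\operatorname{ran}S$, so $(\Psi_1-\Psi)\Lambda\Psi^\top=0$. Hence

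$$
\Gamma\le\Psi\Lambda\Psi^\top\le\Psi_1\Sigma\Psi_1^\top+\gamma\Psi_1\Psi_1^\top.\tag{21}
$$

It remains to construct a suitable $\Psi_1$.

Approximate $\mathcal I^{-1}\dot{\mathcal F}/\sigma^2$ in $L^2$ by test functions, and multiply by a matrix close to $I$. This gives $\chi\in C_c^\infty((0,T)\times(0,1);\mathbb R^p)$ with

$$
\iint\chi\dot{\mathcal F}^\top=I,\qquad \iint\sigma^2\chi\chi^\top\le\mathcal I^{-1}+\frac\delta3I .
$$

Choose $\tau$ so that $\chi=0$ for $t\le2\tau$, and then fix $\ell\le\ell_0$. Let $\psi=-\partial_t\chi-\mathcal L^\top\chi$. Every solution of (3) satisfies $\iint\psi w=\iint\chi\varphi$. Define $\Psi_M:\mathbb H\to\mathbb R^p$, using only the sensors $j/M$, by

$$
\Psi_MBw=\int_\tau^T\frac1M\sum_{j=1}^{M-1}\psi(t,j/M)\,w(t,j/M)\,dt .
$$

The error of the Riemann sum satisfies

$$
\Big|\Psi_MBw-\iint\chi\varphi\Big|\le\frac CM\|w\|_{L^2(2\tau,T;H^1)}.\tag{22}
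$$

Here and below $C$ does not depend on $M$.

For $\varphi=h\cdot\dot{\mathcal F}$ and any $v$, (22) and (16) give $|\Psi_MBw-h|\le CM^{-1}\|B_0w\|_{L^2(\tau,T)}$. So $B_0w\mapsto\Psi_MBw-h$ is a well-defined linear map of norm at most $C/M$ on the space of such outputs. Extend it by continuity, and by zero on the orthogonal complement, to a map $E_M$.

Let $\Psi_1$ be $\Psi_M$ minus $E_M$, the latter acting on the coordinates of [A3]$_\ell$. Then $\Psi_1G=I$ and $\Psi_1S=0$. By (22) and the energy estimate for (3),

$$
\Big|\Psi_1K\varphi-\iint\chi\varphi\Big|\le\frac CM\|\varphi\|_{L^2}\qquad\text{for all }\varphi .
$$

Thus $\Psi_1\Sigma\Psi_1^\top=\iint\sigma^2\chi\chi^\top+O(1/M)$. Choose $M$ large, and then $\gamma$ small, in (21). ∎

The interpretation of $\mathcal I$ after Theorem 3 is the standard one. Suppose that only $f$ depends on $\theta$, and stop $X$ when $\|X_t-u^*(t)\|_\infty$ reaches $1$. By Girsanov's theorem and (17), the log-likelihood ratio of $\theta^*+\epsilon h$ against $\theta^*$ for the whole field is $\iint\sigma^{-1}h\cdot\dot{\mathcal F}\,dW-\frac12h^\top\mathcal Ih+o_p(1)$.

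### 4.6 Proof of Theorem 4

We first show that a change of the initial value can produce any mean of the data, at cost $e^{CN^2}$. Put $\omega(k)=\theta_2\pi^2Tk^2/N$. For $\mathbf d=(d_1,\dots,d_N)\in(\mathbb R^m)^N$, set

$$
\zeta_k(\mathbf d)=\sum_{i=1}^Ne^{-\omega(k)i}\,d_i\cdot Be_k .
$$

We claim that there are $J$ and $C$, independent of $N$, with

$$
\max_{k\le6JN}|\zeta_k(\mathbf d)|\ge e^{-CN^2}\max_i|d_i|.\tag{23}
$$

The average of $(Be_k)(Be_k)^\top$ over $J$ consecutive integers tends to $I$ as $J\to\infty$, uniformly in their position. Hence, for large $J$ and any $d\in\mathbb R^m$, every such block contains a $k$ with $|d\cdot Be_k|\ge|d|/2$.

Let $n_i=3J(2N-i)$ and $\omega_i=\omega(n_i)$ for $0\le i\le N$. These sequences are decreasing. Choose $i\in\{1,\dots,N\}$ to maximize $|d_i|\exp(-\sum_{1\le l<i}\omega_l)$. Then $|d_i|\ge e^{-CN^2}\max_l|d_l|$, and

$$
|d_l|\le|d_i|e^{(l-i)\omega_i}\quad(l>i),\qquad |d_l|\le|d_i|e^{-(i-l)\omega_{i-1}}\quad(l<i).
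$$

Take $k\in[n_i+J,n_i+2J]$ with $|d_i\cdot Be_k|\ge|d_i|/2$. Both $\omega(k)-\omega_i$ and $\omega_{i-1}-\omega(k)$ are at least $6\theta_2\pi^2TJ^2$. For large $J$ we therefore have

$$
|\zeta_k(\mathbf d)|\ge e^{-\omega(k)i}|d_i|\Big(\frac12-2\sqrt{2m}\sum_{l\ge1}e^{-6\theta_2\pi^2TJ^2l}\Big)\ge\frac14e^{-\omega(k)i}|d_i| .
$$

Since $\omega(k)i\le CN^2$, this proves (23).

By duality, the map $(v_k)_{k\le6JN}\mapsto(\sum_kv_ke^{-\omega(k)i}Be_k)_{i\le N}$ has a right inverse of norm at most $e^{CN^2}$. Take initial values of the form $v=e^{-\eta y/2}\sum_kv_ke_k$. Then for each $h\in(0,1)$ there is $v$ with $\|v\|_{H^1}\le e^{C_1N^2}h$ and

$$
u^{\theta_0^*,v}(t_i,y_j)=(e^{-ht_i}-1)\,u^*(t_i,y_j)\qquad\text{for all }i,j .
$$

Since $u^{\theta_0^*+h,\,\xi^*+v}=e^{ht}(u^*+u^{\theta_0^*,v})$, the data have the same mean under $(\theta_0^*,\xi^*)$ and under $(\theta_0^*+h,\xi^*+v)$.

The centred field is $\epsilon e^{-\eta y/2}\sum_kz_k(t)e_k(y)$, where $dz_k=-\lambda_kz_k\,dt+dW_k$, $z_k(0)=0$, and the $W_k$ are independent Brownian motions. The two hypotheses differ by a shift of every $\lambda_k$ by $h$. By Girsanov's theorem, the Kullback–Leibler divergence between the two laws of the data is at most

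$$
\frac{h^2}2\sum_k\int_0^TE[z_k(t)^2]\,dt\le C_2h^2 ,
$$

whatever the value of $\epsilon$.

Take $h=2e^{-CN^2}$ with $C$ large. Both hypotheses then lie in the prescribed neighbourhood, and by Pinsker's inequality their total variation distance is at most $1/2$. The events $\{|\check\theta_0-\theta_0^*|<h/2\}$ and $\{|\check\theta_0-\theta_0^*-h|<h/2\}$ are disjoint. So one of them fails with probability at least $1/4$ under its own hypothesis. ∎
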